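# Low-Rank Solutions of Linear Matrix Equations: Closed Form or NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which linear matrix equations are tractable in the least-squares sense under a rank constraint. Low-rank dynamic mode decomposition (DMD) is a known example. We consider every system whose left-hand sides are fixed linear combinations of the blocks of an unknown matrix. The coefficients are arbitrary, and the block size, the rank and the data form the input. Two integers decide the question: the Kronecker rank of the normal equations, and the dimension of the symmetry algebra of the coefficients. If they are equal, the problem has a closed-form solution made of real, complex or quaternionic singular value decompositions. Otherwise, it is strongly NP-hard. Both integers are computed by Gaussian elimination. We apply the criterion to DMD with block weights, a prescribed spectrum, parameter-dependent modes or shared modes.

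**Keywords:** reduced models · linear matrix equations · low-rank approximation · complexity dichotomy

## 1 Introduction

### 1.1 Context

A reduced model of a high-dimensional dynamical system is often fitted to two matrices $\mathbf X,\mathbf Y\in\mathbb R^{n\times m}$, which hold observed states and their successors. Low-rank DMD selects the model by solving

$$\min_{\operatorname{rank}A\le k}\|\mathbf Y-A\mathbf X\|^2,\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Héas and Herzet [8] solve this non-convex problem with two singular value decompositions (SVDs). They present it as one of the few tractable members of a large class, the low-rank solution of linear matrix equations.

Small changes to the model lead to other members of this class. One may weight groups of variables differently, prescribe the eigenvalues, let the modes depend on a parameter, or share modes between experiments. All of these fit the following framework.

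A *pattern* is a fixed list of matrices $C_1,\dots,C_p\in\mathbb R^{a\times b}$, not all zero. The unknown $A$ consists of $a\times b$ blocks $A_{ij}\in\mathbb R^{n\times n}$, and we set $\mathcal L_l(A)=\sum_{i,j}(C_l)_{ij}A_{ij}$. Given $k$ and $\mathbf X,\mathbf Y_1,\dots,\mathbf Y_p\in\mathbb R^{n\times m}$, the problem is

$$\mathrm{OPT}=\inf_{\operatorname{rank}A\le k}\ \sum_{l=1}^p\|\mathbf Y_l-\mathcal L_l(A)\mathbf X\|^2.\tag{2}$$

Problem (1) is the case $a=b=p=1$. The map $\mathcal L=(\mathcal L_1,\dots,\mathcal L_p)$ need not be injective, and the infimum need not be attained. Factorizing $A$ shows that the attainable left-hand sides are exactly

$$\mathcal L_l(A)=P\,(I_k\otimes C_l)\,Q,\qquad P\in\mathbb R^{n\times ak},\quad Q\in\mathbb R^{bk\times n}.\tag{3}$$

### 1.2 Problem Statement and Contributions

We address two questions.

1. For which patterns does (2) have a closed-form solution like that of (1)?
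2. Can any other pattern be solved in polynomial time by different means?

Assume that $\sum_lC_lC_l^\top$ and $\sum_lC_l^\top C_l$ are invertible, which costs no generality (Section 2). Define a linear map on $\mathbb R^{b\times b}$ and an algebra by

$$\Phi(x)=\sum_lC_l\,x\,C_l^\top,\qquad \mathcal R=\{y\in\mathbb R^{b\times b}:\ \exists\,y'\in\mathbb R^{a\times a},\ C_ly=y'C_l\text{ for all }l\},$$

and put

$$\rho=\operatorname{rank}\Phi,\qquad r=\dim\mathcal R.$$

One always has $\rho\ge r$.

**The case $\rho=r$.** Problem (2) has an explicit minimizer and an explicit optimal error (Theorem 1). They are computed at the same order of cost as for (1).

**The case $\rho>r$.** Problem (2) is strongly NP-hard, even with $\mathbf X=I$ (Theorem 2). This is the main result. It holds for each such pattern separately, however close the pattern is to a tractable one.

Thus, unless $\mathrm P=\mathrm{NP}$, *a pattern is solvable in polynomial time if and only if it is solved by the formula of Theorem 1.*

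Section 3 reviews earlier work and Section 4 states the results. Section 5 evaluates the criterion on several reduced models. The proofs are in the appendices.

## 2 Notations

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $M^\dagger$ for the pseudo-inverse and $\mathbb P_{\mathbf X^\top}=\mathbf X^\dagger\mathbf X$. Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. For a matrix $M$ over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, the real matrix of $v\mapsto Mv$ is denoted by $[M]$. In statements about complexity, the pattern has real algebraic entries and the data are rational.

The set of tuples (3) is unchanged if $C_l$ is replaced by $BC_lD$, with $B$ injective and $D$ surjective. We may therefore remove the common left and right kernels of the $C_l$, which gives the invertibility assumed above. For invertible $B$ and $D$, this replacement preserves $\rho$ and $r$.

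For $y\in\mathcal R$ the matrix $y'$ is unique, and we denote it by $\pi(y)$. The map $\pi$ is an injective unital algebra homomorphism. Since $\Phi(y)=\pi(y)\Phi(I)$, we have $\rho\ge r$.

The matrix of $\Phi$ is a rearrangement of the *normal matrix* $\sum_l\operatorname{vec}(C_l)\operatorname{vec}(C_l)^\top$. Hence $\rho$ is the least number of Kronecker products that sum to the normal matrix [22]. The $C_l$ form a *Parseval frame* of a subspace when their normal matrix is the projector onto it.

A *$*$-algebra* is a unital algebra of real matrices closed under transposition. It is spanned by its orthogonal elements. Indeed, a symmetric element is a combination of spectral projectors $e$, each $2e-I$ is orthogonal, and a skew element $x$ is the derivative of $\exp(tx)$ at $t=0$.

## 3 State of the Art

### 3.1 Known Closed-Form Solutions

**One Kronecker term.** The Eckart–Young theorem [4] extends to reduced-rank regression [9], to costs $\|Y-BAX\|$ [5] and to low-rank DMD [8]. Weights of rank one are absorbed by scaling [19]. Further nearness problems are solved in [13, 23].

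**Decoupling by a transform.** The Fourier transform splits some problems into independent SVDs. This is the mechanism of the tubal SVD [11] and of spectral proper orthogonal decomposition [20].

Theorem 1 combines these two mechanisms. Its new content is that the equality $\rho=r$ forces them to apply.

### 3.2 Known Obstructions

**Hardness when the operator is part of the input.** Rank minimization under general linear equations is NP-hard [17], and so is low-rank approximation with weights or missing entries [7]. These reductions store the hard instance in the operator, so they do not tell whether a given equation is hard. For structured weights, [16] gives algorithms whose cost is exponential in $k$.

**Failure of particular methods.** Perturbing the Frobenius norm can create non-global local minima [19, 21] and increase the number of complex critical points [12]. Mor [15] characterizes the tubal products for which truncation is optimal. These results do not exclude other efficient algorithms.

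**Dichotomies in other fields.** Fixing a template and classifying the resulting problems goes back to Schaefer [18]. Analogous theorems exist for partition functions [1] and local Hamiltonians [3]. We know of no such classification for (2) in the literature.

## 4 The Dichotomy

### 4.1 Closed-Form Solution when $\rho=r$

**Theorem 1.** *Assume $\rho=r$. There are invertible matrices $B,D$, fields $\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}$ of real dimension $d_i$, and positive integers $c_i,a_i,b_i$, such that the matrices $\hat C_l=BC_lD$ form a Parseval frame of*

$$\mathcal T=\Big\{\bigoplus_iI_{c_i}\otimes[M_i]:\ M_i\in\mathbb F_i^{a_i\times b_i}\Big\}.\tag{4}$$

*Define $\mathbf Z_i\in\mathbb F_i^{a_in\times b_im}$ by*

$$\sum_l\hat C_l\otimes(\mathbf Y_l\mathbb P_{\mathbf X^\top})=\bigoplus_iI_{c_i}\otimes[\mathbf Z_i].\tag{5}$$

*Let $\mathbf Z_i=\sum_q\sigma_{i,q}u_{i,q}v_{i,q}^*$ be an SVD over $\mathbb F_i$, in decreasing order and extended by zero terms. For $j\le k$, let $u^j\in\mathbb R^{an}$ and $v^j\in\mathbb R^{bm}$ have components $c_id_i\sigma_{i,q}u_{i,q}$ and $v_{i,q}$ in the $s$-th copy of the $i$-th summand, where $q=(j-1)c_i+s$. Then*

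$$A_k^\star=(B^\top\otimes I_n)\Big(\sum_{j=1}^ku^j(v^j)^\top\Big)(D^\top\otimes\mathbf X^\dagger)\tag{6}$$

*solves (2), and*

$$\mathrm{OPT}=\sum_l\|\mathbf Y_l\|^2-\sum_ic_id_i\sum_{q\le kc_i}\sigma_{i,q}^2.\tag{7}$$

The proof is in Appendix A. The problem splits into independent parts, and part $i$ keeps $kc_i$ singular triplets. For the pattern $C_1=1$, formula (6) is the solution of [8].

### 4.2 Algorithm Testing a Pattern and Evaluating $A_k^\star$

> **Algorithm 1.** Inputs: the pattern, $k$, $\mathbf X$ and the $\mathbf Y_l$.
>
> 1. Compute $\rho$ and $r$. If $\rho>r$, report that the pattern is NP-hard.
> 2. Otherwise, compute $B$, $D$ and the decomposition (4).
> 3. Compute the SVD of $\mathbf X$, the matrices $\mathbf Z_i$ of (5), and their SVDs.
> 4. Return the factors in (6).

Step 1 consists of two Gaussian eliminations. Steps 1 and 2 depend only on the pattern. For $m\le n$, with SVDs counted at their usual cost, steps 3 and 4 take $O(m^2(m+n))$ operations. By (7), $\mathrm{OPT}$ is also computable to accuracy $\delta$ in a number of bit operations polynomial in the input size and $\log(1/\delta)$.

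### 4.3 Hardness when $\rho>r$

**Theorem 2.** *Fix any pattern with $\rho>r$. It is NP-hard to compute $\mathrm{OPT}$ within additive error $n^{-43}$. This holds even when $\mathbf X=I_n$ and the entries of the $\mathbf Y_l$ are multiples of $n^{-50}$ bounded by a constant.*

In particular, (2) is strongly NP-hard, and it has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Padding the data with zeros shows that hardness persists for $k\le n^\delta$, for any fixed $\delta>0$. The exponents have not been optimized.

The proof, in Appendix B, has three steps.

1. We build data from $2k$ copies of the pattern, weighted so that every near-optimal solution is close to a projector in a $*$-algebra. This works for every pattern, including those for which the set (3) is not closed.
2. We perturb the data. At second order this produces a quadratic function of the projector, which is non-trivial when $\rho>r$.
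3. We encode MAX-CUT in this quadratic function.

Creating interactions by second-order perturbation is an idea borrowed from Hamiltonian complexity [3, 10]. When $\Phi(I)=I$, the algebra $\mathcal R$ is the multiplicative domain of $\Phi$ in the sense of Choi [2].

## 5 Evaluation on Reduced Models

**Setting i): block weights.** Take the matrices $\sqrt{w_{ij}}\,e_ie_j^\top$, where $w\ge0$ has no zero row or column. Then $\Phi(x)$ is diagonal with entries $\sum_jw_{ij}x_{jj}$, so $\rho=\operatorname{rank}w$. The elements of $\mathcal R$ are the diagonal matrices that are constant on each connected component of the bipartite support graph of $w$. The problem thus has a closed form if every component of $w$ has rank one, and is NP-hard otherwise. The same condition appears in [1].

**Setting ii): prescribed spectrum.** Let $S\in\mathbb R^{a\times a}$ have distinct eigenvalues $\lambda_i$, and take the pattern $I,S,\dots,S^{p-1}$ with $p\ge2$. If $\mathbf X$ holds initial conditions $\theta$, then (2) fits the model $P(I_k\otimes S^t)Q\theta$ to whole trajectories.

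Here $\mathcal R$ is the commutant of $S$, so $r=a$. The map $\Phi$ is diagonalizable with eigenvalues $\sum_{t<p}(\lambda_i\bar\lambda_j)^t$, and those with $i=j$ are positive. Hence $\rho=r$ exactly when the sequences $(\lambda_i^t)_{t<p}$ are pairwise orthogonal, as they are for $p$-th roots of unity. For every other such spectrum, fitting the modes is NP-hard although the eigenvalues are known.

**Setting iii): parameter-dependent modes.** Take $C_l=(1,\mu_l)^\top(1,\mu_l)$ for $p\ge2$ distinct values $\mu_l$. The model is $(P_1+\mu P_2)(Q_1+\mu Q_2)$, and $\rho=\min(p,3)$. A matrix $y$ belongs to $\mathcal R$ when every $(1,\mu_l)$ is a left eigenvector of $y$. So $r=2$ for $p=2$, and $r=1$ for $p\ge3$. Two parameter values give a closed form, and three or more give an NP-hard problem.

**Setting iv): shared and individual modes.** For two experiments, consider the model $P_0Q_l+P_lQ_l'$, $l=1,2$, in the spirit of [14]. The pattern is $C_1=e_1e_1^\top+e_2e_3^\top$ and $C_2=e_1e_2^\top+e_3e_4^\top$ in $\mathbb R^{3\times4}$. The range of $\Phi$ consists of the matrices that vanish at $(2,3)$ and $(3,2)$. The algebra $\pi(\mathcal R)$ consists of those that also vanish at $(2,1)$ and $(3,1)$. So $\rho=7$ and $r=5$, and the problem is NP-hard.

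**Setting v): injective equations.** If the $C_l$ span $\mathbb R^{a\times b}$, then $r=1$. The problem is NP-hard unless the normal matrix is a single Kronecker product.

## 6 Conclusion

Among linear matrix equations with a fixed pattern, the mechanism that solves low-rank DMD accounts for every tractable case, unless $\mathrm P=\mathrm{NP}$. After a change of variables, a tractable equation is a family of independent low-rank approximations over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Comparing two integers recognizes this situation. Theorem 2 concerns growing rank and inverse-polynomial accuracy. It leaves open which hard patterns admit constant-factor approximations.

## Appendix A. Proof of Theorem 1

Both theorems use the following normalization, proved in Appendix C. Consider the $*$-algebras

$$\mathcal B=\mathcal R\cap\mathcal R^\top,\qquad\mathcal A=\pi(\mathcal R)\cap\pi(\mathcal R)^\top.$$

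**Lemma 1.** *After an invertible change $C_l\mapsto BC_lD$, we have $\Phi(I)=I$, and $\pi$ restricts to an isomorphism $\mathcal B\to\mathcal A$ that commutes with transposition. In particular $\Phi=\pi$ on $\mathcal R$, and*

$$\Phi(yxy')=\pi(y)\Phi(x)\pi(y')\qquad(y,y'\in\mathcal B).\tag{8}$$

**Structure of the pattern.** Normalize in this way and assume $\rho=r$. The range of $\Phi$ then equals $\pi(\mathcal R)$. This range is closed under transposition, so it equals $\mathcal A$. Let

$$\mathcal T=\{T\in\mathbb R^{a\times b}:\ Ty=\pi(y)T\text{ for all }y\in\mathcal B\}.$$

This space contains the $C_l$. For a finite family $T=(T_j)$ in $\mathcal T$, put $\Phi_T(x)=\sum_jT_jxT_j^\top$ and $D_T=\sum_jT_j^\top T_j$. The matrix $D_T$ commutes with $\mathcal B$, and

$$\langle\pi(y),\Phi_T(x)\rangle=\operatorname{tr}(D_Ty^\top x)\qquad(y\in\mathcal B).$$

Consequently, if $\Phi_T$ takes its values in $\mathcal A$, it is determined by $D_T$.

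Now let $T$ be an orthonormal basis of $\mathcal T$. The matrix $D_T$ is invertible, because the $C_l$ have no common kernel. If $u$ is orthogonal and commutes with $\mathcal A$, then $(uT_j)$ is another orthonormal basis, so $u\Phi_T(x)u^\top=\Phi_T(x)$. Such $u$ span the commutant of $\mathcal A$, and the double commutant theorem gives $\Phi_T(x)\in\mathcal A$.

The family $\hat C_l=C_lD_C^{-1/2}D_T^{1/2}$ lies in $\mathcal T$. It satisfies $D_{\hat C}=D_T$, and $\Phi_{\hat C}$ has range $\mathcal A$. Hence $\Phi_{\hat C}=\Phi_T$. The two families therefore have the same normal matrix, and $\hat C$ is a Parseval frame of $\mathcal T$.

The orthogonal elements of $\mathcal B$ form a compact group, which acts orthogonally on $\mathbb R^b$ and, through $\pi$, on $\mathbb R^a$. The space $\mathcal T$ is the space of intertwiners. Both representations contain the same irreducible ones, since the $C_l$ have no common left or right kernel. By Schur's lemma, the commutant of the $i$-th irreducible representation is some $\mathbb F_i$. Let $c_i$ be its dimension over $\mathbb F_i$, and let $a_i,b_i$ be its multiplicities. In suitable orthonormal bases $\mathcal T$ has the form (4). We absorb all these changes into $B$ and $D$.

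**Minimization.** Let $\hat{\mathcal L}$ be the operator of the pattern $\hat C$, acting on $n\times m$ blocks, and let $\mathbf Z$ be the matrix (5). Then $\mathcal E=\hat{\mathcal L}^*\hat{\mathcal L}$ is the projector onto $\mathcal T\otimes\mathbb R^{n\times m}$. For $\hat A=(B^{-\top}\otimes I)A(D^{-\top}\otimes\mathbf X)$ we have $\mathcal L_l(A)\mathbf X=\hat{\mathcal L}_l(\hat A)$. The cost of $A$ therefore equals

$$\sum_l\|\mathbf Y_l\|^2-\|\mathbf Z\|^2+\|\mathbf Z-\mathcal E\hat A\|^2.\tag{9}$$

Note that $\|I_{c_i}\otimes[M_i]\|^2=c_id_i\|M_i\|^2$. If $u$ and $v$ have components $u_{(i,s)}$ and $v_{(i,s)}$, the $i$-th component of $\mathcal E(uv^\top)$ is thus

$$\frac1{c_id_i}\sum_{s\le c_i}u_{(i,s)}v_{(i,s)}^*.$$

So $\mathcal E$ maps the matrices of rank at most $k$ onto the tuples $(M_i)$ with $\operatorname{rank}_{\mathbb F_i}M_i\le kc_i$.

The SVD exists over each $\mathbb F_i$ (see [24] for $\mathbb H$), and truncation is optimal by the real Eckart–Young theorem applied to $[\mathbf Z_i]$. Hence (9) is at least (7), with equality for $\hat A=\sum_ju^j(v^j)^\top$. The right singular vectors with non-zero singular value lie in the row space of $\mathbf Z$, so this $\hat A$ satisfies $\hat A(I_b\otimes\mathbb P_{\mathbf X^\top})=\hat A$. It is therefore the matrix associated with (6). ∎

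## Appendix B. Proof of Theorem 2

Normalize the pattern as in Lemma 1. Constants in $O(\cdot)$ and small positive constants $c$ depend only on the pattern. For a set $\mathcal S$ of matrices, $\mathcal S^{k\times d}$ is the set of block matrices with blocks in $\mathcal S$. Linear maps such as $\Phi$ and $\pi$ act block by block, and quadratic forms are summed over the blocks. Throughout, $d=2k$.

### B.1 Eliminating $P$

For a matrix $Q$ with $b\times b$ blocks and $d$ block columns, set

$$\Lambda(Q)=\big((I\otimes C_1)Q\ \ \cdots\ \ (I\otimes C_p)Q\big).$$

Then $\Lambda(Q)\Lambda(Q')^\top=\Phi(QQ'^\top)$. If $y$ has its blocks in $\mathcal R$, then $\Lambda(yQ)=\pi(y)\Lambda(Q)$. The matrix $V=\Lambda(I_{bd})$ has orthonormal rows. Let $W(Q)$ be the projector onto the row space of $\Lambda(Q)$, and put

$$\Psi(Q)=VW(Q)V^\top.$$

Given a positive definite $\Gamma\in\mathbb R^{ad\times ad}$, take the data $(\mathbf Y_1\cdots\mathbf Y_p)=\Gamma^{1/2}V$. Pad each $\mathbf Y_l$ with zeros to size $n=d\max(a,b)$, and take $\mathbf X=I_n$. By (3), padding does not change the infimum.

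Call $Q\in\mathbb R^{bk\times bd}$ *admissible* if it has full row rank. Then $\Lambda(Q)$ has rank $ak$. Admissible matrices are dense, so minimizing $\|\Gamma^{1/2}V-P\Lambda(Q)\|^2$ over $P$ gives

$$\mathrm{OPT}=\operatorname{tr}\Gamma-\sup_{Q\text{ admissible}}\langle\Gamma,\Psi(Q)\rangle.\tag{10}$$

Let $\mathcal P$ be the set of projectors in $\mathcal A^{d\times d}$. For $\Pi\in\mathcal P$, the matrix $\tilde\Pi=\pi^{-1}(\Pi)$ is a projector in $\mathcal B^{d\times d}$. The next two lemmas are proved in Appendices D and E.

**Lemma 2.** *There is a positive definite $G\in\mathbb R^{a\times a}$, independent of $k$ and commuting with $\mathcal A$, such that*

$$g(Q):=k\operatorname{tr}G-\langle I_d\otimes G,\Psi(Q)\rangle\ge0$$

*for every admissible $Q$. If $g=g(Q)\le c/k$, there are $\Pi\in\mathcal P$ and $\Delta=\tilde\Pi\Delta$ with*

$$\Psi(Q)=\Psi(\tilde\Pi+\Delta),\qquad\|\Delta\|+\|\Psi(Q)-\Pi\|=O(\sqrt g),\qquad\langle I_d\otimes G,\Pi\rangle=k\operatorname{tr}G.$$

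Define a quadratic form on $\mathbb R^{b\times b}$ by

$$h(x)=\langle G,\ \Phi(xx^\top)-\Phi(x)^\top\Phi(x)\rangle.$$

**Lemma 3.** *Let $\Pi\in\mathcal P$ and $\Delta=\tilde\Pi\Delta$ with $\|\Delta\|\le c$. Put $\Delta_2=\Delta\tilde\Pi^\perp$ and $\Psi=\Psi(\tilde\Pi+\Delta)$. Then*

$$\Psi=\Pi+\Phi(\Delta_2)+\Phi(\Delta_2)^\top+O(\|\Delta\|^2),$$

$$\langle I_d\otimes G,\Pi-\Psi\rangle\ge h(\Delta_2)-O(\|\Delta\|^3).$$

*If $\Delta=\Delta_2$, the last left-hand side equals $h(\Delta)+O(\|\Delta\|^3)$.*

### B.2 The Second-Order Response

Apply both lemmas with $k=1$ and $Q=(I\ \ tx)$, and let $t\to0$. By Lemma 3, $g=t^2h(x)+O(t^3)$, and the upper right block of $\Psi(Q)$ is $t\Phi(x)+O(t^2)$. By Lemma 2, this block is within $O(\sqrt g)$ of $\mathcal A$. Hence

$$h(x)\ge c\operatorname{dist}(\Phi(x),\mathcal A)^2.$$

Write $h(x)=\langle x,Hx\rangle$ with $H$ self-adjoint. Then $H$ is positive semidefinite, and $\Phi^*w\perp\ker H$ for every $w\in\mathcal A^\perp$. Let $\Xi$ be the compression of $\Phi H^\dagger\Phi^*$ to $\mathcal A^\perp$. We obtain

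$$\max_x\big(2\langle w,\Phi(x)\rangle-h(x)\big)=\langle w,\Xi w\rangle\qquad(w\in\mathcal A^\perp),\tag{11}$$

and the maximum is attained at $x=H^\dagger\Phi^*w$.

By (8), and since $G$ commutes with $\mathcal A$, we have $h(uxv)=h(x)$ for orthogonal $u,v\in\mathcal B$. So $H$ and $H^\dagger$ commute with left and right multiplication by $\mathcal B$. The space $\mathcal A^\perp$ is stable under left and right multiplication by $\mathcal A$, and $\Xi$ commutes with these multiplications.

The hypothesis is used here. Since $\rho>r\ge\dim\mathcal A$, some $w\in\mathcal A^\perp$ has $\Phi^*w\ne0$. Thus $\Xi\ne0$, and the positive semidefinite operator

$$\Xi^sw=\tfrac12\big(\Xi w+(\Xi(w^\top))^\top\big)$$

has an eigenvalue $\mu>0$. Its eigenspace is stable under transposition and under multiplication by $\mathcal A$ on either side. The identity is a sum of minimal projectors of $\mathcal A$. We can therefore fix minimal projectors $f,f'\in\mathcal A$ and $z\in\mathcal A^\perp$ with

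$$z=fzf',\qquad\|z\|=1,\qquad\Xi^sz=\mu z,\qquad\Xi^sz^\top=\mu z^\top.\tag{12}$$

### B.3 Reduction to a Problem on Projectors

Let $Z\in(\mathcal A^\perp)^{d\times d}$ and $L\in\mathbb R^{ad\times ad}$ be symmetric. Let $\omega\ge\max(\|Z\|,\|L\|,\sqrt{ad})$ and $0<\varepsilon\le c\,\omega^{-4}$. The matrix

$$\Gamma=I_d\otimes G+\varepsilon Z+\varepsilon^2L$$

is positive definite. By (10), $\mathrm{OPT}=\operatorname{tr}\Gamma-k\operatorname{tr}G-\sup_Q\mathcal J(Q)$, where

$$\mathcal J(Q)=-g(Q)+\varepsilon\langle Z,\Psi(Q)\rangle+\varepsilon^2\langle L,\Psi(Q)\rangle.$$

Put $\mathcal F(\Pi)=\langle\Pi Z\Pi^\perp,\Xi Z\rangle+\langle L,\Pi\rangle$. Let $\mathcal P_0\subset\mathcal P$ consist of the matrices $e\otimes I_a$, with $e\in\mathbb R^{d\times d}$ a projector of rank $k$. We claim that

$$\max_{\mathcal P_0}\mathcal F-O(\varepsilon\omega^3)\ \le\ \varepsilon^{-2}\sup_Q\mathcal J(Q)\ \le\ \max_{\mathcal P}\mathcal F+O(\varepsilon\omega^3).\tag{13}$$

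*Upper bound.* Since $\mathcal F(0)=0$, it suffices to consider $Q$ with $\mathcal J(Q)\ge0$. Then $g\le2\varepsilon\omega^2$, so Lemma 2 provides $\Pi$ and $\Delta$. As $\langle Z,\Pi\rangle=0$, we get $g\le O(\varepsilon\omega\sqrt g)+\varepsilon^2\omega^2$, and hence $\sqrt g=O(\varepsilon\omega)$. By (8), $\Phi(\Delta_2)=\Pi\Phi(\Delta_2)\Pi^\perp$. Lemma 3 now gives

$$\mathcal J(Q)\le-h(\Delta_2)+2\varepsilon\langle\Pi Z\Pi^\perp,\Phi(\Delta_2)\rangle+\varepsilon^2\langle L,\Pi\rangle+O(\varepsilon^3\omega^3).$$

Apply (11) to each block, and use $\Xi(\Pi Z\Pi^\perp)=\Pi(\Xi Z)\Pi^\perp$. This yields $\mathcal J(Q)\le\varepsilon^2\mathcal F(\Pi)+O(\varepsilon^3\omega^3)$.

*Lower bound.* Let $\Pi=e\otimes I_a$ and write $e=o^\top o$ with $o\in\mathbb R^{k\times d}$. Take $\Delta=\varepsilon H^\dagger\Phi^*(\Pi Z\Pi^\perp)$, which satisfies $\Delta=\tilde\Pi\Delta\tilde\Pi^\perp$. The matrix $Q=(o\otimes I_b)(\tilde\Pi+\Delta)$ is admissible, and $\Psi(Q)=\Psi(\tilde\Pi+\Delta)$. By Lemma 3 and (11), $\mathcal J(Q)=\varepsilon^2\mathcal F(\Pi)+O(\varepsilon^3\omega^3)$. This proves (13).

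### B.4 Encoding MAX-CUT

Take a simple graph on $\{1,\dots,k\}$ with $\nu$ edges. Let $\nu_\star$ be the least number of edges left uncut by a bipartition. Computing $\nu_\star$ is NP-hard [6].

Let $J$ be the strictly upper triangular part of the adjacency matrix, and let $N=\operatorname{diag}(1,\dots,k)$. For $0<\eta\le k^{-4}$, set

$$Z=\begin{pmatrix}0&N\otimes z\\N\otimes z^\top&0\end{pmatrix},\qquad M=\begin{pmatrix}0&J\otimes z\\J^\top\otimes z^\top&0\end{pmatrix},$$

$$L=\mu\big(Z^2+\eta(MZ+ZM)\big)-\operatorname{sym}\big((\Xi Z)Z\big),$$

where $\operatorname{sym}$ denotes the symmetric part. We may take $\omega=O(k^3)$.

By (12), $\operatorname{sym}(\Xi Z)=\mu Z$. Therefore

$$\mathcal F(\Pi)=\mu\langle\Pi,Z^2+\eta(MZ+ZM)\rangle-\mu\langle\Pi Z\Pi,Z\rangle.$$

With $S=2\Pi-I$, expanding the square shows that

$$\mathcal F(\Pi)=\frac\mu2\big(\|Z+\eta M\|^2-E(\Pi)\big),\qquad E(\Pi)=\big\|\tfrac12(SZ+ZS)-\eta M\big\|^2.\tag{14}$$

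We now prove that

$$2\eta^2\nu_\star-O(\eta^3k^4)\ \le\ \min_{\mathcal P}E\ \le\ \min_{\mathcal P_0}E\ \le\ 2\eta^2\nu_\star+O(\eta^3k^4).\tag{15}$$

*Lower bound.* We may assume $E(\Pi)\le2\eta^2\nu$. Since $\|M\|^2=2\nu$, it follows that $\|SZ+ZS\|=O(\eta k)$. The operator norm of $Z$ is at most $k$, so

$$\|SZ^2-Z^2S\|=\|(SZ+ZS)Z-Z(SZ+ZS)\|=O(\eta k^2).\tag{16}$$

Conjugation by $S$ is an isometric involution that fixes $SZ+ZS$. Keeping only the component in its $(-1)$-eigenspace gives

$$E(\Pi)\ge\eta^2\big\|\tfrac12(M-SMS)\big\|^2=\eta^2\big(\nu-\tfrac12\langle M,SMS\rangle\big).\tag{17}$$

Label the blocks $1,\dots,k,1',\dots,k'$, so that $i$ and $i'$ belong to vertex $i$. Put $f_i=f$ and $f_{i'}=f'$, and let $\hat S$ have the blocks $f_\alpha S_{\alpha\beta}f_\beta$. By (12), $\langle M,SMS\rangle=\langle M,\hat SM\hat S\rangle$.

Since $f_\alpha$ is minimal, every symmetric element of $f_\alpha\mathcal Af_\alpha$ is a multiple of $f_\alpha$. Otherwise one of its spectral projectors would split $f_\alpha$. This has two consequences.

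- We have $\hat S_{\alpha\alpha}=t_\alpha f_\alpha$ with $t_\alpha\in[-1,1]$.
- Each block $x=\hat S_{\alpha\beta}$ satisfies $x^\top x=|x|^2f_\beta$ and $xx^\top=|x|^2f_\alpha$, where $|x|$ is its operator norm.

The matrix $Z^2$ is block diagonal, with blocks $i^2zz^\top$ at $i$ and $i^2z^\top z$ at $i'$. Suppose that $\alpha$ and $\beta$ belong to vertices $i\ne j$. Then $f_\alpha(SZ^2-Z^2S)_{\alpha\beta}f_\beta$ is the difference of two matrices with norms $j^2|x|\,\|zz^\top\|$ and $i^2|x|\,\|zz^\top\|$. Its norm is thus at least $|x|\,\|zz^\top\|$. By (16), the blocks of $\hat S$ that join different vertices have total norm $O(\eta k^2)$. Deleting them changes $\langle M,\hat SM\hat S\rangle$ by $O(\eta k^4)$.

For an edge $i<j$, the only non-zero blocks of $M$ between the two vertices are at $(i,j')$ and $(j',i)$. Hence

$$\langle M,SMS\rangle=2\sum_{i<j}J_{ij}\,t_it_{j'}+O(\eta k^4).$$

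Moreover, $f(SZ+ZS)_{jj'}f'=j(t_j+t_{j'})z$, so $t_{j'}=-t_j+O(\eta k)$. Inequality (17) becomes

$$E(\Pi)\ge\eta^2\sum_{i<j}J_{ij}(1+t_it_j)-O(\eta^3k^4).$$

The sum is affine in each $t_i$. Its minimum over $[-1,1]^k$ is therefore attained at a sign vector, and equals $2\nu_\star$.

*Upper bound.* Let $T$ be the diagonal sign matrix of an optimal cut, and let $J_{\rm cut}$ be the part of $J$ on the cut edges. Define symmetric matrices $K,K'$, supported on the cut edges, by

$$K_{ij}=\frac{2j}{j^2-i^2},\qquad K'_{ij}=\frac{-2i}{j^2-i^2}\qquad(i<j).$$

They anticommute with $T$, have norm $O(k)$, and satisfy $KN+NK'=2J_{\rm cut}$. The matrices

$$s=(T+\eta K)(I+\eta^2K^2)^{-1/2},\qquad s'=(-T+\eta K')(I+\eta^2K'^2)^{-1/2}$$

are symmetric involutions. By continuity in $\eta$, their traces are $\operatorname{tr}T$ and $-\operatorname{tr}T$. So $S=\operatorname{diag}(s,s')\otimes I_a$ corresponds to some $\Pi\in\mathcal P_0$. Since $\frac12(sN+Ns')=\eta J_{\rm cut}+O(\eta^2k^3)$, we obtain

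$$E(\Pi)=2\big\|\eta(J_{\rm cut}-J)+O(\eta^2k^3)\big\|^2=2\eta^2\nu_\star+O(\eta^3k^4).$$

This proves (15).

### B.5 End of the Proof

Combining (13), (14) and (15) gives

$$\mathrm{OPT}=\theta+\mu\varepsilon^2\eta^2\Big(\nu_\star+O\big(\eta k^4+\varepsilon k^9\eta^{-2}\big)\Big),$$

where $\theta=\operatorname{tr}\Gamma-k\operatorname{tr}G-\frac12\mu\varepsilon^2\|Z+\eta M\|^2$ is explicit. Choose $\eta=\gamma k^{-4}$ and $\varepsilon=\gamma^3k^{-17}$, with $\gamma$ a small rational constant. The error term is then below $1/4$, and $\mu\varepsilon^2\eta^2=\mu\gamma^8k^{-42}$.

The normalization and the constants $G,\Xi,\mu,z$ depend only on the pattern. They are specified by semialgebraic conditions with algebraic coefficients, so they can be chosen algebraic. The eigenvalues of $\Gamma$ lie between two positive constants. Hence $\theta$ and the bounded entries of $\Gamma^{1/2}V$ can be computed to any inverse-polynomial accuracy in polynomial time.

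The quantity $\sqrt{\mathrm{OPT}}$ is the distance from the data to a fixed set, and is $O(\sqrt n)$. Rounding the data to multiples of $n^{-50}$ therefore changes $\mathrm{OPT}$ by $O(n^{-48})$. For large $k$, a value within $n^{-43}$ of the rounded optimum determines $\nu_\star$. ∎

## Appendix C. Proof of Lemma 1

The change $C_l\mapsto BC_lD$ replaces $\mathcal R$ by $D^{-1}\mathcal RD$. Choose $D$ so that $\dim\mathcal B$ is maximal, and then $B$ so that $\Phi(I)=I$. Now $\pi=\Phi$ on $\mathcal R$. Since $\Phi$ commutes with transposition, so does $\pi$ on $\mathcal B$. This gives $\pi(\mathcal B)\subset\mathcal A$ and (8).

The orthogonal elements of $\mathcal A$ pull back under $\pi$ to a compact group of invertible matrices, which spans $\pi^{-1}(\mathcal A)\subset\mathcal R$. Some conjugation makes this group orthogonal, and its span is then closed under transposition. By maximality, $\dim\mathcal A\le\dim\mathcal B$. Hence $\pi(\mathcal B)=\mathcal A$. ∎

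## Appendix D. Proof of Lemma 2

Let $x_1,\dots,x_r$ be an orthonormal basis of $\pi(\mathcal R)$, and put $\tau=\sum_jx_j^\top x_j$. This matrix has trace $r$ and does not depend on the basis. If $u\in\mathcal A$ is orthogonal, then $(x_ju)$ is another orthonormal basis, so $u^\top\tau u=\tau$. Thus $\tau$ commutes with $\mathcal A$. We take $G=\kappa I-\tau$ for a large integer $\kappa$.

**The inequality.** Fix an admissible $Q$, and write $W=W(Q)$, $\Psi=\Psi(Q)$ and $\Omega=I-V^\top V$. In the Euclidean space $\mathbb R^{a\times pbd}$, consider the subspaces

$$\mathcal H_0=\Lambda(\mathcal R^{1\times d}),\qquad\mathcal H_1=\Lambda(\mathcal R^{1\times k}Q),\qquad\mathcal H_2=\{F:FW=F\},$$

with projectors $p_0,p_1,p_2$. We have $\dim\mathcal H_1=kr$. Also $\mathcal H_1\subset\mathcal H_2$, because $\Lambda(yQ)=\pi(y)\Lambda(Q)$. Using Hilbert–Schmidt norms, put

$$\sigma=\operatorname{tr}(W\Omega)=ak-\operatorname{tr}\Psi,\qquad\alpha=\|(1-p_0)p_1\|^2,\qquad\beta=\|(p_2-p_1)p_0\|^2.$$

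There is a constant $\kappa_0$ such that

$$\operatorname{dist}(\Lambda(x),\mathcal H_0)^2\le\kappa_0\|\Lambda(x)\Omega\|^2\qquad(x\in\mathbb R^{b\times bd}).$$

Indeed, both sides are sums over the $d$ blocks of $x$. On a single block, both are fixed positive semidefinite forms with kernel $\mathcal R$. Sum this inequality over an orthonormal basis of $\mathcal H_1$, and complete that basis to one of $\mathcal H_2$. This gives $\alpha\le\kappa_0a\sigma$.

Now compute $\operatorname{tr}(p_0p_2)$ in two ways. The matrices $(e_i^\top\otimes x_j)V$ form an orthonormal basis of $\mathcal H_0$, which gives $\langle I_d\otimes\tau,\Psi\rangle$. Writing $p_2=p_1+(p_2-p_1)$ gives $kr-\alpha+\beta$. Hence

$$\langle I_d\otimes\tau,\Psi\rangle=kr-\alpha+\beta.\tag{18}$$

For $\kappa\ge1+r+2a\kappa_0$, the matrix $G$ is positive definite and

$$g=\kappa\sigma-\alpha+\beta\ge\sigma+\alpha+\beta\ge0.$$

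**The projector.** Assume $g\le c/k$. The block rows of $V$ lie in $\mathcal H_0$, are pairwise orthogonal, and have norm $\sqrt a$. Applying the $p_i$ to each block row, we get

$$\|p_2V-p_1V\|^2\le a\beta,\qquad\|p_1V-p_0p_1V\|^2\le a\alpha.$$

Here $p_2V=VW$. We can write $p_1V=\Lambda(Q')$ with $Q'\in\mathcal R^{d\times k}Q$, and $p_0p_1V=\Lambda(y)=\pi(y)V$ with $y\in\mathcal R^{d\times d}$. Since $\|\Lambda(x)\|\ge c\|x\|$, it follows that

$$Q'=y+O(\sqrt g),\qquad\Psi=\pi(y)+O(\sqrt g).\tag{19}$$

The symmetric matrix $\Psi$ is thus within $O(\sqrt g)$ of both $\pi(\mathcal R)^{d\times d}$ and $(\pi(\mathcal R)^\top)^{d\times d}$. In $\mathbb R^{a\times a}$, the distance to the intersection of two fixed subspaces is at most a constant times the sum of the distances to each. Applied to each block, this shows that the orthogonal projection $\Psi'$ of $\Psi$ onto $\mathcal A^{d\times d}$ satisfies $\|\Psi'-\Psi\|=O(\sqrt g)$. The matrix $\Psi'$ is symmetric.

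The matrix $\Psi$ has rank at most $ak$, eigenvalues in $[0,1]$ and trace $ak-\sigma$. So it is within $\sigma$ of a projector of rank $ak$. Let $\Pi$ be the spectral projector of $\Psi'$ for the eigenvalues above $1/2$. It belongs to $\mathcal P$, and it is a nearest projector to $\Psi'$. Hence $\|\Psi-\Pi\|=O(\sqrt g)$. Projectors at distance less than one have equal rank, so $\operatorname{rank}\Pi=ak$.

**The remaining claims.** Put $\Delta=\tilde\Pi(Q'-\tilde\Pi)$. By (19), $\|\Delta\|=O(\sqrt g)$. The rows of $\Lambda(\tilde\Pi+\Delta)=\Pi\Lambda(Q')$ lie in the range of $W$. This matrix is within $O(\sqrt g)$ of $\Pi V$, which has $ak$ singular values equal to one. Its rows therefore span the range of $W$, and $\Psi(Q)=\Psi(\tilde\Pi+\Delta)$.

Finally, $\langle I_d\otimes\tau,\Pi\rangle$ is the trace of the idempotent map $x\mapsto x\Pi$ on $\pi(\mathcal R)^{1\times d}$, so it is an integer. By (18), it differs from $kr$ by $O(\sqrt{kg})$, so it equals $kr$. Thus $\langle I_d\otimes G,\Pi\rangle=\kappa ak-kr=k\operatorname{tr}G$. ∎

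## Appendix E. Proof of Lemma 3

Put $\Omega=I-V^\top V$, $\Delta_1=\Delta\tilde\Pi$, $U=\Phi(\Delta_1)$ and $F=\Phi(\Delta_2)$. By (8), $U=\Pi U\Pi$ and $F=\Pi F\Pi^\perp$. Define

$$\Sigma(\Delta)=\Lambda(\Delta)\Omega\Lambda(\Delta)^\top=\Phi(\Delta\Delta^\top)-\Phi(\Delta)\Phi(\Delta)^\top\succeq0.$$

Since $\Delta_1\Delta_2^\top=0$ and $UF^\top=0$, we have $\Sigma(\Delta)=\Sigma(\Delta_1)+\Sigma(\Delta_2)$. Moreover,

$$\Lambda(\tilde\Pi+\Delta)=(\Pi+U+F)V+\Lambda(\Delta)\Omega.$$

Work in an orthonormal basis adapted to $\Pi$, and drop the rows corresponding to $\ker\Pi$, which are zero. Multiplication on the left by $(I+U)^{-1}$ preserves the row space. It gives $(I\ \ F')V+R'$, where $F'=(I+U)^{-1}F$ and $R'=(I+U)^{-1}\Lambda(\Delta)\Omega$. Since $R'V^\top=0$,

$$\Psi=\begin{pmatrix}I\\F'^\top\end{pmatrix}\big(I+F'F'^\top+R'R'^\top\big)^{-1}\begin{pmatrix}I&F'\end{pmatrix}.$$

The upper right block is $F+O(\|\Delta\|^2)$. The diagonal blocks are $I-FF^\top-\Sigma(\Delta)$ and $F^\top F$, up to $O(\|\Delta\|^3)$. These remainder bounds also hold in nuclear norm, because each remainder term contains at least two factors of Frobenius norm $O(\|\Delta\|)$. The first assertion follows.

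The matrix $I_d\otimes G$ commutes with $\Pi$, so only the diagonal blocks contribute to its inner product with $\Psi$. Using $FF^\top+\Sigma(\Delta_2)=\Phi(\Delta_2\Delta_2^\top)$, we find

$$\langle I_d\otimes G,\Pi-\Psi\rangle=h(\Delta_2)+\langle I_d\otimes G,\Sigma(\Delta_1)\rangle+O(\|\Delta\|^3).$$

The middle term is non-negative, and it vanishes when $\Delta=\Delta_2$. ∎
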